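# Optimal Adaptive Search Among Poisson False Targets for Arbitrary Detection and Identification Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary target is sought among Poisson-distributed false targets by dividing time between broad search and the investigation of contacts. Stone, Stanshine and Persinger minimized the mean time to find it over a class of nonadaptive plans, under either of two sets of monotonicity conditions. We remove these conditions and admit all adaptive plans. We assume that locations have densities, that no contact occurs without effort, and that the searcher sees the effort density at which each contact appears. The detection and identification laws are otherwise arbitrary, and investigating a contact may yield any stream of evidence about it. A priority plan is optimal, and the minimal mean time is $\mathbb EW+\frac12\int_0^\infty J'(k)^2\,dk$, where $W$ is the time needed to identify the target and $J$ is a Lagrangian value. This plan can beat every plan of the earlier class by an arbitrarily large factor, even when all the laws are exponential. Priority plans remain optimal in every search for exponential loss functions, and for no other nonlinear, continuously differentiable loss with positive derivative and at most exponential growth.

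## 1. Introduction

Stone, Stanshine and Persinger [13], building on [12], studied search with a sensor that contacts objects but cannot tell the target from false targets. Their class $\Phi$ consists of plans $(m,\lambda)$ in which the broad search density $m$ and the allowance $\lambda$ for investigating a contact depend only on location and elapsed broad search time. Their Theorems 4.1 and 4.2 find the best member of $\Phi$ under monotonicity conditions that we recall in § 2. They explain that the restriction to $\Phi$ is made to keep the problem separable. Here we solve the problem without that restriction and without those conditions.

Dobbie [2] formulated the adaptive problem for a bounded number of false targets and showed that its solution generally depends on what has been found. Stone [11, Chap. 6] treats nonadaptive and semiadaptive plans, and McCray [9] improves semiadaptive plans in simulations by re-estimating the distributions. Kalbaugh [4] lets the searcher commit to an imperfectly classified contact, and Kress, Lin and Szechtman [7] treat false detections in discrete cells. We know of no earlier exact solution in the generality considered here.

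We now describe the model. Let $R$ be a Borel region of Euclidean space, and let $U:R\to(0,\infty)$ be the Borel *broad search rate*, so that an effort density $d$ takes time $\int_R d/U\,dx$. Each object, true or false, is a point $\xi$ of a standard Borel space $E$. Borel functions give its *location* $x(\xi)\in R$, its *contact level* $z(\xi)\in(0,\infty)$ and its *confirmation time* $W(\xi)\in[0,\infty]$. The object is *contacted* when the broad search density at $x(\xi)$ reaches $z(\xi)$.

The target $\xi_0$ has law $Q$, and $W(\xi_0)<\infty$ almost surely. The false targets form a Poisson process $\eta$ on $E$ with intensity $\nu$, independent of $\xi_0$. The images of $Q$ and $\nu$ under $x$ have finite-valued Lebesgue densities. No relation between $Q$ and $\nu$ is assumed. We fix Borel sets $R_n\uparrow R$ with $\nu(x\in R_n)+\int_{R_n}dx/U<\infty$.

Investigating a contact reveals a *record* $(o_w(\xi))_{w\ge0}$, where $w$ is the time spent on that contact and $o_0$ includes $x$ and $z$. Put $D(\xi,\xi')=\inf\{w:o_w(\xi)\ne o_w(\xi')\}$. A *stopping rule* is a Borel function $g:E\to[0,\infty]$ such that

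$$g(\xi)\wedge D(\xi,\xi')=g(\xi')\wedge D(\xi,\xi') \tag{1.1}$$

for all $\xi,\xi'$ outside some $(Q+\nu)$-null set. This is the pathwise form of a stopping time for the right-continuous filtration of the record. We assume that $W$ is a stopping rule.

The model of [13], which we call *classical*, is the following case. The location densities are $f$ for the target and $\delta$ for false targets. Given $x$, the contact level has distribution function $b(x,\cdot)$ for the target and $\tilde b(x,\cdot)$ for a false target, both vanishing at $0$. The record shows only $(x,z)$ until a time $v$, when it reveals whether the object is the target. Given $x$, the effort $\Lambda(x)v$ is independent of $z$ and has distribution function $a(x,\cdot)$ for the target and $A(x,\cdot)$ for a false target. We have $W=v$ for the target and $W=\infty$ otherwise. The functions $\tilde b$ and $A$ may be defective, and objects that can never be contacted are omitted. As in [13], we write $\alpha(w)=\int_0^w(1-A(u))\,du$ and often suppress $x$.

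A *configuration* $\omega$ is a subset of $E$ that is finite over each $R_n$. A *plan* specifies the broad search density $m_t(x;\omega)$ and the investigation times $y_t(\xi;\omega)$, $\xi\in\omega$, accumulated by time $t$. These functions are jointly measurable, nondecreasing in $t$, and zero at $t=0$. They satisfy three conditions.

* **(P1)** The total $\int_R m_t/U\,dx+\sum_{\xi\in\omega}y_t(\xi)$ grows by at most $t-s$ on $[s,t]$.
* **(P2)** $y_t(\xi)=0$ unless $z(\xi)\le m_t(x(\xi))$.
* **(P3)** Let $N=\{\xi:z(\xi)\le m_t(x(\xi);\omega)\}$. Suppose that a bijection $\xi\mapsto\xi'$ of $\omega\cap N$ onto $\omega'\cap N$ satisfies $D(\xi,\xi')>y_t(\xi;\omega)$. Then $m_s(\cdot;\omega')=m_s(\cdot;\omega)$ and $y_s(\xi';\omega')=y_s(\xi;\omega)$ for $s\le t$.

Condition (P3) says that the plan uses only what has been observed. A plan need only be defined on a measurable set of configurations that almost surely contains both $\eta$ and $\eta\cup\{\xi_0\}$. Our lower bound also covers randomized plans, by conditioning on the randomization.

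The time to find the target is

$$T=\inf\{t:\ z(\xi_0)\le m_t(x(\xi_0)),\ \ y_t(\xi_0)\ge W(\xi_0)\},$$

evaluated at $\eta\cup\{\xi_0\}$. Inside expectations we write $W$ for $W(\xi_0)$. Fix a real number $\theta$ and put

$$\varphi(t)=\int_0^te^{\theta s}\,ds,\qquad \psi(t)=\int_0^t\varphi(s)\,ds .$$

We seek to minimize $\mathbb E\varphi(T)$. For $\theta=0$ this is the mean time, as in [13]. Negative $\theta$ corresponds to a discounted reward for finding the target, and positive $\theta$ to aversion to long searches. Since $T\ge W$, the problem is trivial unless $\mathbb E\varphi(W)<\infty$, which we assume. Then $M=\mathbb Ee^{\theta W}$ is finite, and

$$\varphi(T)=\varphi(W)+e^{\theta W}\varphi(T-W). \tag{1.2}$$

## 2. Summary

The optimal plans of [13] require continuity and tail assumptions together with one of the following.

* **(I)** $\tilde b=b$, and $b'$ and $a'/(1-A)$ are positive and strictly decreasing [13, (2.1)].
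* **(II)** $b'$ and $\tilde b'$ are positive and strictly decreasing, $\tilde b/b$ and $\tilde b'/b'$ are nondecreasing, and $\alpha/a$ is nonincreasing [13, (2.2)].

Both exclude, for example, exponential detection functions under which false targets are easier to contact than the target.

Section 3 treats a static problem in which time has a price $k$ and finding the target earns a reward. Its value is $J(k)$. We show that its solutions exist and can be chosen to increase as $k$ decreases. They therefore assign a priority to every piece of search and investigation.

Section 4 contains the main result, Theorem 4.2. Working in order of priority is optimal among all plans, and

$$\min\mathbb E\varphi(T)=\mathbb E\varphi(W)+\int_0^\infty\psi(-J'(k))\,dk .$$

Section 5 reduces the computation of $J$ in the classical model to two scalar maximizations and recovers the plans of [13]. It also shows that the loss from using $\Phi$ is unbounded, and it solves a search with Brownian evidence. Section 6 shows that, within a broad class of loss functions, priority plans are always optimal only for the functions $\varphi$.

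Several ideas come from elsewhere. Index rules originate with Gittins [3]. See [5] for continuous time, and [16], [17] for bandits in which one action uncovers others. Our priorities play the role of Weber's prevailing charges [15], and the lower bound follows the outline of his argument. We construct them as a derivative with respect to a lattice, in the manner of Brunk and Johansen [1], using the monotonicity argument of Topkis [14]. Section 6 parallels a theorem of Rothkopf and Smith [10] on job sequencing.

We do not invoke a bandit theorem. Here there is a continuum of locations, the contacts are dependent because only one is the target, and $Q$ need not be absolutely continuous with respect to $\nu$. The step that handles these features is the construction, in § 4.1, of a static allocation from an arbitrary adaptive plan.

## 3. Optimization theorems

An *allocation* is a pair $r=(d,g)$, where $d:R\to[0,\infty]$ is Borel and $g$ is a stopping rule that vanishes wherever $z>d(x)$. It finds the objects in

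$$F(r)=\{\xi:\ z(\xi)\le d(x(\xi)),\ W(\xi)\le g(\xi)\}.$$

Define

$$P(r)=\int_{F(r)}e^{\theta W}dQ,\qquad C(r)=\int_R\frac dU\,dx+\int_E\varphi(g)\,d\nu ,$$

$$J(k)=\sup_r\,[P(r)-kC(r)]\qquad(k>0). \tag{3.1}$$

An allocation attaining this supremum is *$k$-optimal*. Its cost is at most $M/k$. The function $J$ is convex, and $0\le J\le M$. Moreover $J(0+)=M$: take $d=n$ on $R_n$, $d=0$ elsewhere, and $g=n$ on the objects so contacted.

By (1.1), countable suprema and infima of allocations are allocations. The map $F$ takes countable infima to intersections and finite suprema to unions. Hence

$$P(r\vee r')+P(r\wedge r')=P(r)+P(r'), \tag{3.2}$$

and the same identity holds for $C$. Along an increasing sequence, $C$ is continuous, and $P$ of the supremum is at least the limit of $P$.

A *chain* is a family of allocations $r_k=(d_k,g_k)$, $k>0$, such that $g_k\le W$ and $r_k=\sup_{j>k}r_j$. It is *optimal* if each $r_k$ is $k$-optimal.

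**Theorem 3.1.** *For every $k>0$ there is a $k$-optimal allocation. If $\bar r_j$ is $j$-optimal for each rational $j>0$, then the allocations $\sup_{j>k}\bar r_j$, with their stopping rules truncated at $W$, form an optimal chain.*

*Proof.* For $r$ of finite cost let $\Delta(r)=J(k)-P(r)+kC(r)\ge0$. By (3.2), $\Delta(r\vee r')\le\Delta(r)+\Delta(r')$. Choose $r^n$ with $\Delta(r^n)\le2^{-n}$, and put $s^n=\sup_{i\ge n}r^i$. Then $s^n$ has finite cost and $\Delta(s^n)\le2^{1-n}$. Dominated convergence gives $\Delta(\inf_ns^n)=0$.

Next let $r$ be $j$-optimal and $r'$ be $l$-optimal, where $j<l$. Put

$$p=P(r\vee r')-P(r),\qquad q=C(r\vee r')-C(r)\ge0 .$$

Optimality of $r$ gives $p\le jq$. Optimality of $r'$, compared with $r\wedge r'$, gives $p\ge lq$ by (3.2). Thus $p=q=0$, and $r\vee r'$ is $j$-optimal.

It follows that a finite supremum of the $\bar r_j$ is optimal for its smallest index. Exhaust the rationals above $k$ by increasing finite sets. The corresponding suprema $s_n$ are $j_n$-optimal, with $j_n\downarrow k$ and $C(s_n)\le M/k$. Passing to the limit in

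$$P(s_n)-j_nC(s_n)\ge P(r)-j_nC(r)$$

shows that $\sup_ns_n$ is $k$-optimal. Truncation at $W$ preserves $P$ and does not increase $C$. ∎

It is convenient to regard an allocation as a set of *tasks*. A *broad task* is a pair $(x,z)$ with $z>0$, and it belongs to $r$ if $z\le d(x)$. An *investigation task* is a pair $(\xi,w)$ with $w>0$, and it belongs to $r$ if $w\le g(\xi)$. Every task has a location, and we assign the value $w=0$ to broad tasks. Let $\rho$ be the measure

$$dx\,dz/U(x)\ \text{ on broad tasks},\qquad e^{\theta w}\,dw\,\nu(d\xi)\ \text{ on investigation tasks}.$$

Then $C(r)=\rho(r)$.

Given a chain, the *priority* of a task $u$ is $\kappa(u)=\sup\{k:u\in r_k\}$, with $\sup\emptyset=0$. The sets $\{\kappa>k\}$ and $r_k$ differ only in endpoints, so they have the same measure. If $W(\xi)<\infty$, the *last task* of $\xi$ is $(\xi,W)$ when $W>0$ and $(x,z)$ when $W=0$. Its priority is $K(\xi)=\sup\{k:\xi\in F(r_k)\}$.

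**Theorem 3.2.** *Let $(r_k)$ be an optimal chain, and put $c(k)=C(r_k)$.*

*(a) $c(k)=-J'(k)$ for almost every $k$, and $\nu(g_k=\infty)=0$ for every $k$.*

*(b) The image of $e^{\theta W}Q$ under $(K,x)$ equals the image of $\kappa\rho$ under $(\kappa,x)$.*

*(c) For every allocation $r$,*

$$M-P(r)\ge\int_{u\notin r}\kappa(u)\,\rho(du).$$

*Proof.* We have $J(j)\ge J(k)-(j-k)c(k)$ for all $j$, which gives the first part of (a). The second part follows from $c(k)<\infty$ when $\theta\ge0$. When $\theta<0$, truncating $g_k$ at $w$ loses at most $e^{\theta w}Q(W>w)$ in $P$ and saves at least $e^{\theta w}\nu(g_k=\infty)/|\theta|$ in $C$. Therefore $k\nu(g_k=\infty)\le|\theta|\,Q(W>w)$, and the right side tends to $0$ as $w\to\infty$.

Fix an allocation $r$, and put $p(k)=P(r\wedge r_k)$ and $q(k)=C(r\wedge r_k)$. Since $P(r_k)\ge J(k)\to M$ as $k\downarrow0$, we have $p(0+)=P(r)$. Since $c(k)\le M/k$, we have $\rho(\kappa=\infty)=0$ and $\inf_kd_k=0$ almost everywhere. Contact levels are positive and the target's location has a density, so $p(\infty)=0$.

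For $j<l$, compare $r_l$ with $r_l\vee(r\wedge r_j)$. By (3.2),

$$p(j)-p(l)\le l\,[q(j)-q(l)]=l\,\rho(r\cap\{j<\kappa\le l\}). \tag{3.3}$$

Sum this over a geometric grid and let the ratio of the grid decrease to $1$. We obtain

$$P(r)\le\int_r\kappa\,d\rho . \tag{3.4}$$

Now let $r$ consist of all tasks located in a Borel set $B\subset R$. Compare $r_j$ with the allocation that equals $r_l$ over $B$ and $r_j$ elsewhere. This gives $p(j)-p(l)\ge j[q(j)-q(l)]$. Combining this with (3.3) and summing as before yields

$$p(k)=\int_{\{x\in B,\ \kappa>k\}}\kappa\,d\rho .$$

The set $\{x\in B,\ K>k\}$ has $e^{\theta W}Q$-measure $p(k+)$, and $0<K<\infty$ holds $Q$-almost surely. This proves (b). In particular $\int\kappa\,d\rho=M$, so (c) follows from (3.4). ∎

## 4. Optimal search plans

The tasks of a configuration $\omega$ are all the broad tasks and the tasks $(\xi,w)$ with $\xi\in\omega$. Let $\ell_\omega$ measure the time they take: it is $dx\,dz/U$ on broad tasks and $dw$ on the tasks of each object. Given a chain, put

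$$H_k=\int_R\frac{d_k}U\,dx,\qquad V_k(\omega)=\ell_\omega(\kappa>k)=H_k+\sum_{\xi\in\omega}g_k(\xi).$$

Suppose that every $V_k(\eta)$ is almost surely finite. For an optimal chain this holds because $\int(g_k\wedge1)\,d\nu<\infty$ and $\nu(g_k=\infty)=0$. Since $g_k\le W$, the same is then true of $V_k(\eta\cup\{\xi_0\})$.

Give each task the *key* $(-\kappa,x_1,w)$, where $x_1$ is the first coordinate of its location, and order the keys lexicographically. Put

$$\tau_\omega(u)=\ell_\omega\{u':\operatorname{key}(u')\le\operatorname{key}(u)\}$$

if $\kappa(u)>0$, and $\tau_\omega(u)=\infty$ otherwise. The *priority plan* of the chain is

$$m_t(x)=\sup\{z:\tau_\omega(x,z)<t\},\qquad y_t(\xi)=\sup\{w:\tau_\omega(\xi,w)<t\}. \tag{4.1}$$

In words, the searcher lowers $k$ and keeps all his work up to the allocation $r_k$. He breaks ties by sweeping across $R$.

**Lemma 4.1.** *Let a finite measure $\pi$ of mass $V$ be given on a space with a measurable total preorder $\preceq$ whose classes of ties are null. The image of $\pi$ under $u\mapsto\pi\{u'\preceq u\}$ is Lebesgue measure on $[0,V]$.*

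*Proof.* The $n$th moment of the image is $\pi^{n+1}\{u_1,\dots,u_n\preceq u_0\}$. By symmetry this equals $V^{n+1}/(n+1)$. These moments determine the image. ∎

**Theorem 4.2.** *In the model of § 1, let $\theta$ be real and $\mathbb E\varphi(W)<\infty$. The priority plan of any optimal chain minimizes $\mathbb E\varphi(T)$ among all plans. The minimum, finite or not, is*

$$\mathbb E\varphi(W)+\int_0^\infty\psi(-J'(k))\,dk .$$

*In particular, for $\theta=0$,*

$$\min\mathbb ET=\mathbb EW+\frac12\int_0^\infty J'(k)^2\,dk .$$

We use two standard facts. The first is the Mecke equation [8, Theorem 4.1]: for measurable $h\ge0$,

$$\mathbb E\sum_{\xi\in\eta}h(\xi,\eta)=\int\mathbb Eh(\xi,\eta\cup\{\xi\})\,\nu(d\xi).$$

Applied twice, it gives $\mathbb E\sum_{\xi\ne\xi'}g(\xi)g(\xi')=(\int g\,d\nu)^2$. The second is Campbell's formula [6, § 3.2], in the form

$$\mathbb E\,\varphi\Big(s+\sum_{\xi\in\eta}g(\xi)\Big)=\varphi\Big(s+\int\varphi(g)\,d\nu\Big), \tag{4.2}$$

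for $s\ge0$ and $g\ge0$ with $\int\varphi(g)\,d\nu<\infty$.

By (1.2) and Theorem 3.2(a), it suffices to prove that every plan satisfies

$$\mathbb E\big[e^{\theta W}\varphi(T-W)\big]\ge\int_0^\infty\psi(c(k))\,dk, \tag{4.3}$$

and that (4.1) is a plan satisfying the reverse inequality.

### 4.1. The lower bound

Fix a plan. In this subsection $\tau_\omega(u)$ denotes the time at which that plan performs $u$:

$$\tau_\omega(x,z)=\inf\{t:m_t(x;\omega)\ge z\},\qquad \tau_\omega(\xi,w)=\inf\{t:y_t(\xi;\omega)\ge w\}.$$

By the Mecke equation and Fubini's theorem, almost every $\eta$ has the following property. The plan is defined at $\eta$, and at $\eta\cup\{\xi\}$ for $(Q+\nu)$-almost every $\xi$. Fix such an $\eta$, and define the *delay* of a task by

$$\sigma_\eta(x,z)=\tau_\eta(x,z),\qquad \sigma_\eta(\xi,w)=\tau_{\eta\cup\{\xi\}}(\xi,w)-w .$$

For $s>0$ we construct an allocation $r=(d,g)$ by inserting one extra object into $\eta$. Write $y_t(\xi)$ for $y_t(\xi;\eta\cup\{\xi\})$. By (P1), $t-y_t(\xi)$ is continuous and nondecreasing. Put

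$$d=m_s(\cdot;\eta),\qquad t(\xi)=\inf\{t:t-y_t(\xi)\ge s\},\qquad g(\xi)=t(\xi)-s,$$

with $g=0$ on the exceptional null set. Thus $g(\xi)=y_{t(\xi)}(\xi)$ whenever $t(\xi)<\infty$. We verify three claims.

*The pair $r$ is an allocation.* If $z(\xi)>d(x(\xi))$, apply (P3) to $\eta$ and $\eta\cup\{\xi\}$ at time $s$. It shows that $\xi$ has not been contacted by time $s$, so $t(\xi)=s$ and $g(\xi)=0$. If $g(\xi)<D(\xi,\xi')$, apply (P3) to $\eta\cup\{\xi\}$ and $\eta\cup\{\xi'\}$ at time $t(\xi)$. It gives $g(\xi')=g(\xi)$. By symmetry, (1.1) holds.

*If $T-W<s$, then $\xi_0\in F(r)$.* Choose $t$ with $T<t<W+s$. At time $t$ the target has been contacted and $y_t(\xi_0)\ge W$. Hence $t<t(\xi_0)$ and $g(\xi_0)\ge W$. If $z(\xi_0)>d(x(\xi_0))$, the target would be uncontacted at time $s=t(\xi_0)>t$, which is impossible.

*Every task of $r$ has delay at most $s$.* This is clear for broad tasks. If $w\le g(\xi)$, then $w+s\le t(\xi)$, and so $y_{w+s}(\xi)\ge w$.

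Since $\xi_0$ is independent of $\eta$, Theorem 3.2(c) now gives

$$\mathbb E\big[e^{\theta W}\mathbf 1\{T-W\ge s\}\mid\eta\big]\ge M-P(r)\ge\int_{\{\sigma_\eta>s\}}\kappa\,d\rho .$$

Multiply by $e^{\theta s}$, integrate over $s$, and write $\kappa=\int_0^\infty\mathbf 1\{\kappa>k\}\,dk$. We obtain

$$\mathbb E\big[e^{\theta W}\varphi(T-W)\big]\ge\int_0^\infty\mathbb E\int_{\{\kappa>k\}}\varphi(\sigma_\eta)\,d\rho\;dk . \tag{4.4}$$

Because $e^{\theta w}\varphi(\tau-w)=\varphi(\tau)-\varphi(w)$, the Mecke equation yields

$$\mathbb E\int_{\{\kappa>k\}}\varphi(\sigma_\eta)\,d\rho=\mathbb E\int_{\{\kappa>k\}}[\varphi(\tau_\eta)-\varphi(w)]\,d\ell_\eta . \tag{4.5}$$

The right side involves only the configuration without the target. Write $V_k=V_k(\eta)$. By (P1), $\ell_\eta(\tau_\eta<t)\le t$, and therefore

$$\int_{\{\kappa>k\}}\varphi(\tau_\eta)\,d\ell_\eta\ge\int_0^\infty e^{\theta t}(V_k-t)^+dt=\psi(V_k).$$

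Also $\int_{\{\kappa>k\}}\varphi(w)\,d\ell_\eta=\sum_{\xi\in\eta}\psi(g_k(\xi))$. This sum is at most $\psi(V_k)<\infty$, since $\psi$ is convex and $\psi(0)=0$. Thus (4.5) is at least the expectation of

$$Y=\psi(V_k)-\sum_{\xi\in\eta}\psi(g_k(\xi)).$$

If $\theta=0$, then

$$Y=\tfrac12H_k^2+H_k\sum g_k(\xi)+\tfrac12\sum_{\xi\ne\xi'}g_k(\xi)g_k(\xi'),$$

so $\mathbb EY=c(k)^2/2$. If $\theta\ne0$, then $\psi(t)=(\varphi(t)-t)/\theta$, and

$$\theta Y=\varphi(V_k)-H_k-\sum\varphi(g_k(\xi)).$$

By (4.2), $\theta\,\mathbb EY=\varphi(c(k))-c(k)$. In both cases $\mathbb EY=\psi(c(k))$. Substitution in (4.4) proves (4.3).

### 4.2. The priority plan attains the bound

We return to the times $\tau_\omega$ used in (4.1). Discard one null set of objects, outside which (1.1) holds for $g_k$ at all rational $k$, and hence at all $k$. Define the plan on those configurations of the remaining objects for which every $V_k$ is finite.

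Tasks with a common key form an $\ell_\omega$-null set. Apply Lemma 4.1 on $\{\kappa>k\}$ and let $k\downarrow0$. This gives

$$\ell_\omega(\tau_\omega<t)=t\wedge\ell_\omega(\kappa>0).$$

Keys are nondecreasing in $z$ at each location and in $w$ for each object. Hence the left side is the total in (P1), and (P1) holds. The broad task $(x(\xi),z(\xi))$ precedes every task $(\xi,w)$, which gives (P2).

To check (P3), let $\omega,\omega'$ and $t$ be as in that condition, and put $S=\{\tau_\omega<t\}$. By (1.1), the tasks $(\xi,w)$ and $(\xi',w)$ have the same key when $w\le D(\xi,\xi')$. So $S$ corresponds to a set $S'$ of tasks of $\omega'$, with the same keys and the same measure.

Every task $u'$ of $\omega'$ outside $S'$ has a key at least as large as that of some task $u$ of $\omega$ outside $S$. To see this, choose $u$ as follows.

* If $u'$ is a broad task, take $u=u'$.
* If $u'=(\xi',w)$ with $\xi'\notin N$, take $u=(x(\xi'),z(\xi'))$.
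* If $u'=(\xi',w)$ with $\xi'$ paired to $\xi$, take $u=(\xi,w\wedge D(\xi,\xi'))$.

Consequently $S'$ precedes all other tasks of $\omega'$, and the times of corresponding tasks in $S$ and $S'$ agree. If $\ell_\omega(S)=t$, the tasks outside $S'$ have $\tau_{\omega'}\ge t$. If $\ell_\omega(S)<t$, all tasks outside $S$ have priority $0$, and hence so do those outside $S'$. In either case $S'=\{\tau_{\omega'}<t\}$, and (P3) follows. The argument so far applies to any chain whose $V_k(\eta)$ are almost surely finite.

It remains to evaluate the plan. Put

$$G(k,v)=\{\kappa>k\}\cup\{\kappa=k,\ x_1\le v\},\qquad \Gamma(k,v)=\rho(G(k,v)).$$

The target is found no later than the time of its last task. Its own investigation contributes $W$ to that time, so

$$T-W\le\ell_\eta\big(G(K(\xi_0),x_1(\xi_0))\big).$$

The set $G(k,v)$ meets the tasks of each object in an initial interval. Hence (4.2) gives $\mathbb E\varphi(\ell_\eta(G(k,v)))=\varphi(\Gamma(k,v))$. By independence and Theorem 3.2(b),

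$$\mathbb E\big[e^{\theta W}\varphi(T-W)\big]\le\int\kappa\,\varphi(\Gamma(\kappa,x_1))\,d\rho=\int_0^\infty\int_{\{\kappa>k\}}\varphi(\Gamma(\kappa,x_1))\,d\rho\;dk .$$

The tasks located in a hyperplane are $\rho$-null. By Lemma 4.1, the inner integral is therefore $\int_0^{c(k)}\varphi(t)\,dt=\psi(c(k))$. This completes the proof of Theorem 4.2. ∎

## 5. Explicit solutions

In this section $\theta=0$. In the classical model, let $b'$ and $\tilde b'$ be jointly Borel densities of $b$ and $\tilde b$ with respect to a kernel $\beta(x,dy)$. One may always take $\beta=b+\tilde b$. For absolutely continuous detection functions one may take Lebesgue measure. Define

$$e(x,y,k)=\sup_{w\ge0}\Big[f(x)b'(y)a(w)-\frac{k\delta}{\Lambda}\tilde b'(y)\alpha(w)\Big]. \tag{5.1}$$

**Theorem 5.1.** *In the classical model,*

$$J(k)=\int_R\sup_{z\ge0}\Big[\int_{(0,z]}e(x,y,k)\,\beta(x,dy)-\frac{kz}U\Big]dx . \tag{5.2}$$

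*Suppose that $d(x)$ attains the supremum in (5.2). Suppose that $\lambda(x,y)\in[0,\infty]$ attains the supremum in (5.1) for $y\le d(x)$, and that both functions are Borel. Then it is $k$-optimal to search to density $d$ and to investigate each contact until it is identified or has received effort $\lambda(x,z)$.*

*Proof.* Replacing $g$ by $g\wedge v$ preserves $P$ and does not increase $C$. Consider the objects with given $(x,z)$, outside the null set in (1.1). If one of them has $g=w<v$, then (1.1) gives $g\wedge v=w\wedge v$ for all of them. If none does, the same holds with $w=\infty$.

Thus a stopping rule amounts to an effort limit $\lambda$ for each $(x,z)$. It confirms the target with probability $a(\lambda)$ and spends mean time $\alpha(\lambda)/\Lambda$ on a false target. Integration shows that $P-kC$ is at most the right side of (5.2), with equality for the stated allocation.

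For the reverse inequality, restrict $x$ to $R_n$. Restrict $z$ and $w$ to the first $n$ nonnegative rationals, in an enumeration beginning with $0$. Maximizers can then be chosen Borel and have finite cost. The bracketed expressions are right-continuous in $w$ and $z$, so monotone convergence gives (5.2). ∎

The new feature of (5.1) is that the allowance for a contact depends on the effort density at which it appeared. Under the hypotheses of [13] this dependence disappears.

**Corollary 5.2.** *Under their respective hypotheses, the plans of [13, Theorems 4.1 and 4.2] minimize $\mathbb ET$ among all plans.*

*Proof.* In case (I), $b'(y)$ factors out of (5.1). The maximizers in (5.1) and (5.2) are then the functions $v(x,k)$ and $u(x,k)$ of [13, (4.4), (4.5)].

In case (II), $\alpha(w)\ge\alpha(\infty)a(w)$. Hence

$$e=\big[fb'-k\delta\alpha(\infty)\tilde b'/\Lambda\big]^+,$$

attained at $w=\infty$ when positive. This exceeds $k/U$ exactly when $\hat r(x,y)>k$, where $\hat r$ is the decreasing function in [13, (4.11)]. The maximizer in (5.2) is thus $\hat r^{-1}(x,k)$.

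In both cases the maximizers are continuous and nonincreasing in $k$. Up to null sets they form an optimal chain with $\rho(\kappa=k)=0$ for every $k>0$. Its priority plan and the plan of [13] both find the target at time $W+V_{K(\xi_0)}(\eta)$, almost surely. ∎

Outside these cases, $\Phi$ can be very far from optimal.

**Proposition 5.3.** *Let $R=[0,1]$, $f=U=\Lambda=1$, $\delta=n\ge2$, and*

$$b(z)=1-e^{-z},\qquad\tilde b(z)=1-e^{-n^2z},\qquad a(w)=A(w)=1-e^{-w}.$$

*Every plan in $\Phi$ has $\mathbb ET\ge1+n/2$, while the optimal plan has $\mathbb ET<5$.*

*Proof.* Here $\mathbb EW=1$. For a plan in $\Phi$, let $p(s)$ be the probability of finding the target by broad search time $s$. We may assume $p(\infty)=1$. Since $\tilde b\ge b$ and $\alpha=a$, the expected cost of the plan up to broad search time $s$ is at least $np(s)$. By [13, (1.6)],

$$\mathbb E(T-W)\ge n\int p\,dp\ge n/2 .$$

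For the upper bound, search uniformly and investigate each contact with $z>1/n$ at once. Set the other contacts aside until the density reaches $n$, and investigate them then.

The mean broad search time is at most $1+nQ(z\le1/n)\le2$. False targets with $z>1/n$ take mean time at most $ne^{-n}$. The other false targets are investigated only if $z(\xi_0)\le1/n$ or $z(\xi_0)\ge n$, so they take mean time at most $n(1/n+e^{-n})$. Hence $\mathbb E(T-W)\le3+2ne^{-n}<4$. ∎

We close this section with an example outside the classical model. In the first example of [13, § 4.1], $b=\tilde b$, false targets are never identified, and the target is confirmed after an exponential time of rate $\Lambda$. Suppose now that investigation also displays a Brownian motion $B_w$ of unit variance. It has drift $\chi$ for the target and no drift for a false target, and it is independent of the other features of the object. Put $I=\Lambda+\chi^2/2$, and let $\mathbb E_0$ denote expectation for a false target.

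Consider a stopping time $g$ with $\mathbb E_0g=\bar g<\infty$. By the Cameron–Martin formula, Jensen's inequality and Wald's identity, it fails to confirm the target with probability

$$\mathbb E_0\exp(\chi B_g-Ig)\ge e^{-I\bar g}.$$

Equality holds when $g$ is the first time that $\chi B_w-Iw$ reaches $-I\bar g$. The best trade-off between cost and confirmation is therefore that of the original example with rate $I$.

It follows that $J$, the optimal broad search and the minimum of $\mathbb E(T-W)$ are those of the original example with $\Lambda$ replaced by $\Lambda+\chi^2/2$. At price $k$, a contact at $x$ is investigated until it is confirmed or $f(x)I\exp(\chi B_w-Iw)\le k\delta(x)$.

## 6. Other loss functions

In this section a priority plan may come from any chain whose $V_k(\eta)$ are almost surely finite.

**Theorem 6.1.** *Let $L$ be continuously differentiable on $[0,\infty)$, with $L'>0$ and at most exponential growth, and put $L(\infty)=\sup L$. Every search has a priority plan minimizing $\mathbb EL(T)$ among all plans if and only if $L'(t)=L'(0)e^{\theta t}$ for some real $\theta$. Otherwise the property fails already in the classical model.*

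*Proof.* Sufficiency follows from Theorem 4.2. Suppose that $\log L'$ is not affine. Then some of its second differences with small step are nonzero. Hence there are $p,q>h>0$ with

$$\frac{L'(p)}{L'(q)}<\frac{L'(p+h)}{L'(q+h)} .$$

Choose positive $f_1,f_2,\varepsilon$ with $(f_1+f_2)\varepsilon=1$ such that, for $0\le s\le2\varepsilon$,

$$f_1L'(q+s)>f_2L'(p+s),\qquad f_1L'(q+h+s)<f_2L'(p+h+s). \tag{6.1}$$

Let $R$ consist of two disjoint intervals $I_1,I_2$ of length $\varepsilon$. Take $f=f_i$ on $I_i$, $U=\Lambda=1$, and every contact level equal to $1$. The target takes time $q$ to identify in $I_1$ and time $p$ in $I_2$. False targets lie in $I_1$, have density $\delta$, and take time $h$ to identify.

Suppose that an optimal priority plan exists for each $\delta$ in a sequence tending to $0$. We may assume $d_k\le1$ and $g_k\le v$, since deleting the other tasks does not increase $T$. Under a priority plan, the broad search time $S(x)$ at which a target at $x$ is found does not depend on $\eta$.

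Let $\beta_i(s)$ be the measure of $I_i\cap\{S\le s\}$. Then $\beta_i\le\varepsilon$ and $\beta_1(s)+\beta_2(s)\le s$. Since $T\ge W+S$,

$$\begin{aligned}\mathbb EL(T)\ge{}&\varepsilon f_1L(q+2\varepsilon)+\varepsilon f_2L(p+2\varepsilon)\\&-\int_0^{2\varepsilon}\big[f_1L'(q+s)\beta_1(s)+f_2L'(p+s)\beta_2(s)\big]\,ds .\end{aligned} \tag{6.2}$$

By the first inequality in (6.1), the integrand is uniquely maximized at

$$\beta_1(s)=s\wedge\varepsilon,\qquad\beta_2(s)=(s-\varepsilon)^+. \tag{6.3}$$

Consider the plan that sweeps $I_1$ and then $I_2$, investigating every contact at once. As $\delta\to0$ its loss tends to the corresponding value of (6.2), because the growth condition makes the contribution of false targets vanish. The functions $\beta_i$ of the optimal plans therefore converge in measure to (6.3). Being monotone, they converge pointwise on $(0,2\varepsilon)$.

Consider the first moment at which the broad search time reaches $\varepsilon/2$. The set swept by then is deterministic, and it differs from $\{S\le\varepsilon/2\}$ by a set of measure $o(1)$. Let $G$ be the event that exactly one contact has been made by that moment and that it has been identified as false.

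A false target in $I_1$ is treated exactly like the target during its first $h$ units of investigation. Since $\beta_1(\varepsilon/4)>0$ for small $\delta$, the event $G$ has positive probability. Given $G$, the elapsed time is $h+\varepsilon/2$, and the target has density proportional to $f$ on the unswept set. The remaining false targets are Poisson with mean at most $\delta\varepsilon$.

Modify the plan on $G$ by sweeping the rest of $I_2$ and then the rest of $I_1$, investigating contacts at once. Repeat the calculation (6.2) conditionally on $G$, with $p+h$ and $q+h$ in place of $p$ and $q$. In the limit both plans have $\beta_1+\beta_2=s$. The original plan has $\beta_2=(s-\varepsilon)^+$, and the modified plan has $\beta_2=(s-\varepsilon/2)\wedge\varepsilon$. The limiting conditional saving is thus at least a positive multiple of

$$\int_{\varepsilon/2}^{2\varepsilon}\big[f_2L'(p+h+s)-f_1L'(q+h+s)\big]\big[(s-\varepsilon/2)\wedge\varepsilon-(s-\varepsilon)^+\big]\,ds .$$

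This is positive by the second inequality in (6.1), which contradicts optimality for small $\delta$. ∎

## 7. Remarks

As in [13], effort is infinitely divisible and switching between tasks is free. Each contact is investigated in one prescribed manner, so a choice among several investigation sensors is not covered.

An uncertain sweep width, of the kind considered in [13, § 5], is covered when it affects only the target. It then merely replaces $b$ by a mixture, and Theorem 5.1 imposes no relation between $b$ and $\tilde b$. When the same unknown width also governs the false targets, their contacts are only conditionally Poisson, and Theorem 4.2 does not apply.
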